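# A Combinatorial 1.566-Approximation Algorithm for the Metric Facility Location Problem with Submodular Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** In the metric facility location problem with submodular penalties (FLPSP), the set of unserved clients is charged by a monotone submodular function given by a value oracle. Du, Lu and Xu (Algorithmica 63:191–200, 2012) gave a combinatorial 3-approximation algorithm. To our knowledge, the best published ratios are 2.375 for combinatorial algorithms and 2 in general. We give a deterministic combinatorial algorithm whose cost is at most 1.566 times the optimum of the LP-relaxation. This is below $e/(e-1)\approx1.582$, which the usual threshold-and-rescale analysis cannot beat even with a lossless rounding step. The gain comes from using the metric to avoid part of the rescaling. A rounding theorem of Hajiaghayi, Mahdian and Mirrokni for the problem without penalties serves as a subroutine.

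**Keywords** Facility location problem · Approximation algorithm · Submodular function · Threshold rounding

## 1 Introduction

The *metric uncapacitated facility location problem* (UFLP) asks for a set of open facilities minimizing the opening cost plus the distances from the clients to their nearest open facilities. Constant ratios were obtained by LP-rounding [5, 20] and by primal-dual and greedy methods [13, 14]. Combinations of these led to the ratios 1.5 of Byrka and Aardal [1] and 1.488 of Li [15]. No constant ratio below $1.463$ is possible unless $P=NP$ (see [10, 11]). This threshold was recently reached. OpenAI's analysis [18] of the iterative rounding framework of Byrka et al. (see [2]) approaches it arbitrarily closely, and Hajiaghayi, Mahdian and Mirrokni [11] attain it.

In the variant with *linear penalties*, each client may be left unserved at an individual price. Charikar et al. [3] gave a 3-approximation for it. The ratio was later lowered to 1.5148 by Li et al. [17] and to 1.488 by Qiu and Kern [19].

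This paper concerns the *facility location problem with submodular penalties* (FLPSP) of Hayrapetyan et al. [12]. Leaving a set $S$ of clients unserved costs $h(S)$, where $h$ is nonnegative, monotone and *submodular*:
$$h(X\cup Y)+h(X\cap Y)\le h(X)+h(Y).$$
They turned any LP-based $\varrho$-approximation for the UFLP into a $(1+\varrho)$-approximation for the FLPSP, and Chudak and Nagano [4] solved the underlying relaxation more efficiently. Du, Lu and Xu [6] gave a combinatorial primal-dual algorithm with ratio 3. Li, Du, Xiu and Xu then obtained a combinatorial ratio of 2.375 [16] and an LP-rounding ratio of 2 [17].

Building on Geunes et al. [9], the paper [17] also gives a general reduction with ratio $1/(1-e^{-1/\varrho})$. It draws a threshold $\tau$, penalizes the clients fractionally served to an extent below $\tau$, and multiplies the fractional openings by $1/\tau$. This gives about 2.02 for $\varrho=1.463$, and $e/(e-1)$ even for $\varrho=1$. The latter limit is caused by the rescaling alone. To keep the penalty factor at most $\rho$, the analysis needs $\tau$ to have density at most $\rho$. Then $E[1/\tau]\ge\rho\ln\frac{\rho}{\rho-1}$, which exceeds $\rho$ whenever $\rho<e/(e-1)$.

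We give a deterministic **1.566-approximation** for the metric FLPSP with monotone submodular penalties. It is combinatorial in the sense of [6, 11]: it calls no linear or convex programming solver.

The new step is to scale by less than $1/\tau$ when $\tau$ is large. A client can then either find its missing fraction nearby, or its neighborhood is isolated. We show that the isolated neighborhoods, over all large thresholds together, form disjoint groups. Each group can be repaired at each threshold by adding to a single cheap facility, and the repairs cost less than the smaller scaling saves (Lemmas 3.1 and 3.4).

The other ingredients are adapted from earlier work. The fractional solution is computed by the multiplicative-weights method of Young [21] and Garg and Könemann [8]. For small thresholds we use the clustered rounding of Chudak and Shmoys [5], with a variant of the client order in [1]. Choosing a cheapest facility in a neighborhood goes back to [20]. Combining two roundings follows [1], and analyzing them through step-shaped distance profiles follows [15].

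Section 2 describes the algorithm, Sect. 3 analyzes it, and Sect. 4 lists what remains open.

## 2 The Algorithm

Let $F$ be the set of facilities and $D$ the set of $n$ clients. They lie in a common metric space with distances $c$, and may share locations. Facility $i$ has opening cost $f_i\ge0$. The monotone submodular function $h$ is given by a value oracle, and all data are rational. We assume $h(\emptyset)=0$, since a positive $h(\emptyset)$ is paid by every solution and can be subtracted. A solution opens some facilities, penalizes a set of clients, and connects each remaining client to an open facility.

The LP-relaxation, whose optimum we denote by $LP$, is
$$
\begin{aligned}
\min\ &\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}+\sum_{S\subseteq D}h(S)z_S\\
\text{s.t. }&\sum_i x_{ij}+\sum_{S\ni j}z_S\ge1\quad\forall j,\qquad x_{ij}\le y_i\quad\forall i,j,\qquad x,y,z\ge0.
\end{aligned}\tag{2.1}
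$$
Write $(u)_+=\max\{u,0\}$, and let $[\,\cdot\,]$ be the indicator of a condition. The dual of (2.1) can be written as
$$
\max\ \sum_j\alpha_j\quad\text{s.t.}\quad\sum_j(\alpha_j-c_{ij})_+\le f_i\ \ \forall i,\qquad\sum_{j\in S}\alpha_j\le h(S)\ \ \forall S,\qquad\alpha\ge0.\tag{2.2}
$$

Put $\gamma=1+2/e$. We use the following result, which rests on the comparison inequality of [18]. Its algorithm opens one facility at a time, guided by a potential function.

**Proposition 2.1** ([11, Theorem 4.1]) *Consider a rational metric UFLP instance and any rational $(x,y)$ with $\sum_ix_{ij}=1$ and $0\le x_{ij}\le y_i\le1$. A deterministic polynomial-time algorithm finds a solution of cost at most $\sum_if_iy_i+\gamma\sum_{i,j}c_{ij}x_{ij}$.*

Fix the parameters
$$\tau_0=0.3614,\quad\kappa=\tfrac7{12},\quad\theta=\tfrac56,\quad\varepsilon=10^{-5},\quad N=15\cdot10^9\,\lceil1+\log_2n\rceil .$$
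Then $N\ge(1+\ln n)/\varepsilon^2$, and $\tau_0$, $\kappa$ and $1/6$ are multiples of $1/N$. The set of thresholds is
$$\Gamma=\{\tau_0+1/N,\ \tau_0+2/N,\ \dots,\ 1\}.$$
For $\tau>0$ define
$$\sigma(\tau)=\max\{1,\theta/\tau\},\qquad\eta(\tau)=1-\tau\sigma(\tau)=\min\{1/6,\,1-\tau\}.$$
Above $\kappa$ we scale by $\sigma(\tau)$ in place of $1/\tau$. A client served to extent $\tau$ is then short of one unit by $\eta(\tau)$.

**Algorithm 2.1**

**Phase 1: Constructing a fractional solution.** A *block* is a nonempty set $X\subseteq D$ with one of two kinds of service. A *star* at facility $i$ costs $f_i+\sum_{j\in X}c_{ij}$, and a *penalty block* costs $h(X)$. Blocks may be bought repeatedly. A client lying in $k<N$ bought blocks has weight $w_j=(1-\varepsilon)^k$. Once it lies in $N$ bought blocks, it is *frozen* and has weight 0. While some client is unfrozen, buy a block of unfrozen clients with the smallest ratio of cost to total weight.

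Let $\Omega$ contain one *copy* of facility $i$ for every star bought at $i$. The *mass* of $X\subseteq\Omega$ is $\mu(X)=|X|/N$. For each client $j$ define the following.

- $m_j$ is the number of bought stars containing $j$, divided by $N$.
- $a_j(t)$ is the minimum of $m_j$ and the mass of the copies within distance $t$ of $j$.
- For a positive multiple $s\le m_j$ of $1/N$, the *ball* $B_j(s)$ consists of the $sN$ copies nearest to $j$, with ties broken in a fixed order. Its largest distance from $j$ is $r_j(s)$.

For each $\tau\in\Gamma$, put $D_\tau=\{j:m_j\ge\tau\}$. The next two phases build a solution $SOL_\tau$ that serves $D_\tau$ and penalizes $D\setminus D_\tau$. If $D_\tau$ is empty, nothing is opened.

**Phase 2: Opening facilities for $\tau\le\kappa$.** Scan $D_\tau$ in nondecreasing order of
$$\ell_j=\int_0^{r_j(\tau)}\Big(2-\big(a_j(t)/\tau\big)^3\Big)\,dt .$$
Make $j$ a *center* if $B_j(\tau)$ is disjoint from the balls of all earlier centers. Consider the following independent random choices: open one uniformly random copy in each center's ball, and open each copy outside these balls with probability $1/(\tau N)$. Clients of $D_\tau$ connect to nearest open copies. Fix the choices by the method of conditional expectations to obtain $SOL_\tau$.

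**Phase 3: Opening facilities for $\tau>\kappa$.** Consider together all balls $B=B_j(\tau)$ with $\tau\in\Gamma$, $\tau>\kappa$ and $j\in D_\tau$, indexed by the pairs $(j,\tau)$. Define
$$\Lambda(B)=r_j(\tau)+r_j(1/6),\qquad R_j(\tau)=2r_j(\tau)+r_j(1/6).$$
Let $B^+$ be the set of copies within distance $R_j(\tau)$ of $j$. Call $B$ *isolated* if $\mu(B^+)<1/\sigma(\tau)$. A *group* is a connected component of the intersection graph of all isolated balls. Now do the following for each $\tau>\kappa$ in $\Gamma$.

1. Give every copy the fractional opening $\sigma(\tau)/N$.
2. In each group that has a ball of threshold $\tau$, select such a ball with the smallest $\Lambda$. Add $\eta(\tau)$ to the opening of a cheapest copy in it.
3. Add up the openings of the copies of each facility and cap the sum at 1. Assign each client of $D_\tau$ to its nearest unit of opening, and apply Proposition 2.1 to obtain $SOL_\tau$.

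Return the cheapest of the solutions $SOL_\tau$, $\tau\in\Gamma$, and call it $SOL$.

Let $F_0$, $C_0$ and $P_0$ be the total opening, connection and penalty costs of the bought blocks, each divided by $N$. The stars containing $j$ give $Nm_j$ distinct copies, so the definitions imply
$$r_j(s)=\int_0^\infty[a_j(t)<s]\,dt,\qquad\sum_j\int_0^\infty\big(m_j-a_j(t)\big)\,dt\le C_0.\tag{2.3}$$

## 3 Analysis

We begin by showing that the algorithm is well defined and runs in polynomial time. The first lemma guarantees that the assignment in Phase 3 exists.

**Lemma 3.1** *The following statements hold in Phase 3.*

(a) *If $B$ is isolated, $B'$ meets $B$, and $\Lambda(B')\le\Lambda(B)$, then $B'\subseteq B^+$ and $\mu(B'\setminus B)<1/6$.*

(b) *Any two balls of the same group intersect.*

(c) *At threshold $\tau$, every $j\in D_\tau$ has total opening at least 1 within distance $R_j(\tau)$.*

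*Proof* (a) Let $B=B_j(\tau)$ and $B'=B_k(\tau')$. Isolation gives
$$\mu(B^+\setminus B)<1/\sigma(\tau)-\tau=\min\{\tau/5,1-\tau\}\le1/6.\tag{3.1}$$
Since the balls meet, $c_{jk}\le r_j(\tau)+r_k(\tau')$. Every copy of $B_k(1/6)$ is therefore within distance $r_j(\tau)+\Lambda(B')\le R_j(\tau)$ of $j$. Thus $B_k(1/6)\subseteq B^+$, and (3.1) forces $B_k(1/6)$ to meet $B$.

This gives the sharper bound $c_{jk}\le r_j(\tau)+r_k(1/6)$. Hence all of $B'$ is within distance $r_j(\tau)+\Lambda(B')$ of $j$. So $B'\subseteq B^+$, and (3.1) gives the mass bound.

(b) Let $B_0$ minimize $\Lambda$ in the group. Suppose that $B_1$ and $B_2$ belong to the group, $B_1$ meets $B_0$, and $B_2$ meets $B_1$. We show that $B_2$ meets $B_0$.

- If $\Lambda(B_2)\le\Lambda(B_1)$, then (a) puts both $B_0$ and $B_2$ inside $B_1^+$. Each has mass above $1/2$, while $\mu(B_1^+)<1$.
- Otherwise (a) gives $\mu(B_0\setminus B_2)\le\mu(B_0\setminus B_1)+\mu(B_1\setminus B_2)<1/3<\mu(B_0)$.

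By connectivity, every ball of the group meets $B_0$. By (a), each omits less than $1/6$ of mass from $B_0$. As $\mu(B_0)>1/2$, any two of them intersect.

(c) If $B=B_j(\tau)$ is not isolated, Step 1 already puts opening at least 1 on $B^+$. Otherwise Step 1 puts $\tau\sigma(\tau)$ on $B$. By (b) and (a), the ball selected from the group of $B$ in Step 2 lies in $B^+$, and it supplies the remaining $\eta(\tau)$. Capping at 1 preserves the conclusion. □

**Lemma 3.2** *Algorithm 2.1 can be implemented as a deterministic polynomial-time combinatorial algorithm.*

*Proof* Phase 1 buys at most $nN=O(n\log n)$ blocks, and the weights have $O(N)$ bits. A best star at facility $i$ is a prefix of the unfrozen clients sorted by $c_{ij}/w_j$. A best penalty block minimizes the ratio of a submodular function to a positive modular function. As in [6, Lemma 3.1], it is found by combinatorial parametric submodular minimization [7].

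There are fewer than $N$ thresholds and at most $nN$ copies. In Phase 2, the probability that a given set of copies has no open member is an explicit product, also after some choices have been fixed. So the conditional expected costs can be computed exactly. Phase 3 handles at most $nN$ balls and calls Proposition 2.1 once per threshold. □

Next we bound the cost of the fractional solution.

**Lemma 3.3** $F_0+C_0+P_0\le(1+3\varepsilon)LP$.

*Proof* Consider an iteration with total weight $W$ in which the block $X$ is bought at ratio $p$. By the minimality of $p$ and the monotonicity of $h$, the vector $\alpha_j=pw_j$ is feasible for (2.2). Thus $pW\le LP$, and the block costs at most $LP\cdot w(X)/W$.

The new total weight satisfies $W'\le W-\varepsilon w(X)$. In every iteration but the last, this gives $w(X)/W\le\varepsilon^{-1}\ln(W/W')$. The total weight starts at $n$ and is at least $(1-\varepsilon)^N$ before the last iteration. The last block costs at most $LP$. Hence all blocks together cost at most
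$$LP\Big(1+\frac{\ln n}{\varepsilon}+\frac{N}{1-\varepsilon}\Big)\le(1+3\varepsilon)N\cdot LP.\qquad\square$$

We now bound the three parts of the rounded cost. For $\tau\le\kappa$, let $F_\tau$ and $C_{j\tau}$ be the expected opening cost and the expected connection cost of $j$ in Phase 2. For $\tau>\kappa$, let $F_\tau$ be the fractional opening cost in Phase 3, and let $C_{j\tau}$ be $\gamma$ times the fractional connection cost of $j$. In both cases
$$\mathrm{cost}(SOL_\tau)\le F_\tau+\sum_{j\in D_\tau}C_{j\tau}+h(D\setminus D_\tau).\tag{3.2}$$

**Lemma 3.4** $\frac1N\sum_{\tau\in\Gamma}F_\tau\le F_0$.

*Proof* Put $\lambda=0.0572$. We first check that
$$\int_\kappa^u\eta(\tau)\,d\tau\le\lambda u\qquad(\kappa\le u\le1).\tag{3.3}$$
For $u\le\theta$ the integral is $(u-\kappa)/6\le u/20$. For $u\ge\theta$ it is $1/18-(1-u)^2/2$, and
$$\lambda u+(1-u)^2/2\ge\lambda-\lambda^2/2>1/18.$$

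Fix a group and let $Z$ be the union of its balls. Sort $Z$ by nonincreasing opening cost. Let $\varphi(s)$ be the cost of its $\lceil sN\rceil$-th copy for $0<s\le\mu(Z)$, and let $\varphi(s)=0$ for larger $s$. A ball of threshold $\tau$ in this group has $\tau N$ copies, so its cheapest copy costs at most $\varphi(\tau)$. Both $\eta$ and $\varphi$ are nonincreasing. The contribution of this group's Step 2 additions to $\frac1N\sum_\tau F_\tau$ is therefore at most
$$\int_\kappa^1\eta(\tau)\varphi(\tau)\,d\tau\le\lambda\int_0^\infty\varphi(s)\,ds=\frac\lambda N\sum_{i\in Z}f_i .$$
The inequality follows from (3.3), because $\varphi$ is a nonnegative combination of indicators of intervals $(0,u]$.

Different groups have disjoint unions, so Step 2 contributes at most $\lambda F_0$ in total. The remaining opening cost is at most $F_0/\tau$ for $\tau\le\kappa$ and at most $\sigma(\tau)F_0$ for $\tau>\kappa$. Bounding these sums by integrals gives
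$$\frac1N\sum_{\tau\in\Gamma}F_\tau\le\Big(\ln\frac\kappa{\tau_0}+\int_\kappa^1\sigma(\tau)\,d\tau+\lambda\Big)F_0\le(0.4788+0.4639+0.0572)F_0\le F_0.\qquad\square$$

**Lemma 3.5** $\frac1N\sum_{\tau\in\Gamma}h(D\setminus D_\tau)\le P_0$.

*Proof* This is the standard uncrossing argument. Client $j$ lies in exactly $N(1-m_j)$ penalty blocks. Replacing two incomparable sets by their union and intersection preserves these counts and does not increase the total penalty. It increases the sum of the squared set sizes, so repeated replacements end in a chain. The nonempty members of this chain are, with multiplicity, the nonempty sets $\{j:m_j<\tau\}$ for $\tau=1/N,2/N,\dots,1$. The lemma follows since $h\ge0$. □

For the connection cost, let $0\le a\le m\le1$ and $\tau_0<\tau\le m$. Writing $\sigma=\sigma(\tau)$, define
$$
g(\tau,a,m)=\begin{cases}
e^{-a/\tau}-e^{-m/\tau}+[a<\tau]\,e^{-m/\tau}\big(3-(a/\tau)^3\big),&\tau\le\kappa,\\[4pt]
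\gamma\Big((1-\sigma a)_+-(1-\sigma m)_++(1-\sigma m)_+\big(2[a<\tau]+[a<\tfrac16]\big)\Big),&\tau>\kappa.
\end{cases}
$$

**Lemma 3.6** *For $\tau\in\Gamma$ and $j\in D_\tau$, we have $C_{j\tau}\le\int_0^\infty g(\tau,a_j(t),m_j)\,dt$.*

*Proof* We treat the two phases separately.

*Case 1.* $\tau\le\kappa$. Some center $k$, possibly $j$ itself, has $\ell_k\le\ell_j$ and $B_k(\tau)\cap B_j(\tau)\ne\emptyset$. Let $X_t$ be the set of copies within distance $t$ of $j$, and put $x(t)=\mu(X_t\cap B_k(\tau))/\tau$.

The choice in $B_k(\tau)$ misses $X_t$ with probability $1-x(t)$. Each other independent choice hits $X_t$ with some probability $p$ and misses it with probability at most $e^{-p}$. These values $p$ sum to $\mu(X_t)/\tau-x(t)$. Since $e^x\le1+x+x^2$ on $[0,1]$, the probability that $X_t$ has no open copy is at most
$$
\begin{aligned}
(1-x(t))e^{x(t)}e^{-\mu(X_t)/\tau}&\le\big(1-x(t)^3\big)e^{-a_j(t)/\tau}\\
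&\le e^{-a_j(t)/\tau}-e^{-m_j/\tau}+e^{-m_j/\tau}\big(1-x(t)^3\big).
\end{aligned}\tag{3.4}
$$
The triangle inequality gives $x(c_{jk}+s)\ge\min\{1,a_k(s)/\tau\}$ for $s\ge0$, and $c_{jk}\le r_j(\tau)+r_k(\tau)$. Therefore
$$
\begin{aligned}
\int_0^\infty\big(1-x(t)^3\big)\,dt&\le c_{jk}+\ell_k-r_k(\tau)\le r_j(\tau)+\ell_j\\
&=\int_0^\infty[a_j(t)<\tau]\Big(3-\big(a_j(t)/\tau\big)^3\Big)\,dt .
\end{aligned}
$$
Integrating (3.4) over $t$ proves the claim.

*Case 2.* $\tau>\kappa$. Let $Y(t)$ be the total opening within distance $t$ of $j$. The fractional connection cost of $j$ is $\int_0^\infty(1-Y(t))_+\,dt$. We have $Y(t)\ge\min\{1,\sigma a_j(t)\}$, and Lemma 3.1(c) gives $Y(t)\ge1$ for $t\ge R_j(\tau)$. So this cost is at most
$$\int_0^\infty\Big((1-\sigma a_j(t))_+-(1-\sigma m_j)_+\Big)\,dt+(1-\sigma m_j)_+R_j(\tau).$$
Now express $R_j(\tau)=2r_j(\tau)+r_j(1/6)$ by (2.3) and multiply by $\gamma$. □

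It remains to sum $g$ over the thresholds. The next two lemmas concern only this explicit function.

**Lemma 3.7** *For $0\le a\le m\le1$ with $m\ge\tau_0$, we have $\int_{\tau_0}^mg(\tau,a,m)\,d\tau\le m-a$.*

*Proof* Put $L=\kappa-\tau_0$ and $b=\min\{m,\kappa\}$. Split the integral into $A(a,m)$ over $(\tau_0,b]$ and $Q(a,m)$ over $(b,m]$. We first bound the two parts.

*Bounds on $A$.* For $a\ge\tau_0$ we claim that
$$A(a,m)\le\frac Le\ln\frac ma+\frac{33}{16}(b-a)_+\,e^{-m/b}.\tag{3.5}$$
Since $ue^{-u}\le1/e$,
$$e^{-a/\tau}-e^{-m/\tau}=\int_a^m\frac{e^{-s/\tau}}\tau\,ds\le\frac1e\ln\frac ma,$$
which gives the first term. Since $ue^{-u}$ decreases for $u\ge1$, we have $e^{-m/\tau}\le(\tau/b)e^{-m/b}$ for $\tau\le b$. For $a<b$, the second term then follows from
$$\int_a^b\frac\tau b\Big(3-\frac{a^3}{\tau^3}\Big)d\tau=(b-a)\Big(\frac32+\frac{3a}{2b}-\frac{a^2}{b^2}\Big)\le\frac{33}{16}(b-a).$$

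For $a\le\tau_0$ we have
$$A(a,m)=\int_{\tau_0}^b\Big(e^{-a/\tau}+e^{-m/\tau}\big(2-(a/\tau)^3\big)\Big)\,d\tau.\tag{3.6}$$
The convex function $e^{-u}+3u^2/e$ is at most $4/e$ on $[0,1]$. Hence $-\partial A/\partial a\le(4/e)\ln(\kappa/\tau_0)<0.71$, and
$$A(a,m)\le A(\tau_0,m)+0.71(\tau_0-a)\qquad(a\le\tau_0).\tag{3.7}$$

*A bound on $Q$.* For $m\ge\kappa$ put
$$U(m)=\int_\kappa^m\sigma(\tau)\,d\tau,\qquad M(m)=\min\Big\{\frac{m-\kappa}6,\ \frac m{67},\ \frac{1-m}6\Big\}.$$
Then $\int_\kappa^m(1-\sigma(\tau)m)_+\,d\tau\le M(m)$. Indeed, the integrand is at most $\min\{1/6,1-m\}$ and vanishes for $\tau\le\theta m$, which gives the first and third bounds. The second follows from
$$\int_{\theta m}^m(1-\theta m/\tau)\,d\tau=m(1-\theta+\theta\ln\theta)<m/67.$$
If $a\le\kappa<\tau$, then $a<\tau$ and $\sigma(\tau)a<1$. Consequently
$$Q(a,m)\le\gamma\Big(m-\kappa-aU(m)+\big(1+[a<\tfrac16]\big)M(m)\Big)\qquad(a\le\kappa\le m).\tag{3.8}$$

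The function $U$ is concave, and $\ln(m/\kappa)\le U(m)/\theta$. The function $M$ is linear between consecutive *breakpoints*
$$\kappa,\qquad m'=67\kappa/61,\qquad m''=67/73,\qquad1.$$
The values at the breakpoints, to five decimals, are as follows.

| | $\kappa$ | $m'$ | $m''$ | $1$ |
|---|---|---|---|---|
| $m$ | 0.58333 | 0.64071 | 0.91781 | 1 |
| $U(m)$ | 0 | 0.07818 | 0.38170 | 0.46390 |
| $M(m)$ | 0 | 0.00956 | 0.01370 | 0 |

We distinguish four cases.

*Case 1.* $m\le\kappa$. Here $Q=0$. For $a\ge\tau_0$, (3.5) gives
$$A(a,m)\le\Big(\frac L{e\tau_0}+\frac{33}{16e}\Big)(m-a)\le0.99(m-a).$$
The claim for $a<\tau_0$ then follows from (3.7).

*Case 2.* $\tau_0\le a\le\kappa\le m$. By (3.5) and (3.8), $A+Q$ is at most
$$G_1(a,m)=\frac Le\Big(\ln\frac\kappa a+\frac{U(m)}\theta\Big)+\frac{33}{16}(\kappa-a)e^{-m/\kappa}+\gamma\big(m-\kappa-aU(m)+M(m)\big).$$
This function is convex in $a$. The coefficient $L/(e\theta)-\gamma a$ of $U(m)$ is negative, so $G_1$ is also convex in $m$ between consecutive breakpoints. It thus suffices to check eight points. Substitution gives the following lower bounds on $m-a-G_1(a,m)$, where the entry 0 is exact.

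| | $m=\kappa$ | $m=m'$ | $m=m''$ | $m=1$ |
|---|---|---|---|---|
| $a=\tau_0$ | 0.014 | 0.012 | 0.020 | 0.039 |
| $a=\kappa$ | 0 | 0.012 | 0.079 | 0.117 |

*Case 3.* $a<\tau_0$ and $m\ge\kappa$. Let $G_2(a,m)$ be the sum of the right-hand sides of (3.6) and (3.8). It is convex in $m$ between consecutive breakpoints, so we may assume that $m$ is a breakpoint.

For $m\in\{\kappa,m'\}$ we have $\gamma U(m)<0.14$ and $\gamma M(m)<0.017$. By (3.7), (3.5) and Case 2,
$$G_2(a,m)\le G_1(\tau_0,m)+0.85(\tau_0-a)+0.017\,[a<\tfrac16]\le m-a,$$
where the last step uses $0.15(\tau_0-1/6)>0.017$.

For $m\in\{m'',1\}$, put $I(s)=\int_{\tau_0}^\kappa e^{-s/\tau}d\tau$. Then
$$G_2(a,m)\le G_3(a,m):=I(a)+2I(m)+\gamma\big(m-\kappa-aU(m)+2M(m)\big),$$
and $G_3$ is convex in $a$. We have $I(0)=L$. For $s>0$, $I(s)=\kappa E_2(s/\kappa)-\tau_0E_2(s/\tau_0)$, where $E_2$ is the standard exponential integral. This gives
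$$I(\tau_0)<0.1024,\qquad I(m'')<0.0318,\qquad I(1)<0.0268.$$
The resulting lower bounds on $m-a-G_3(a,m)$ complete this case.

| | $m=m''$ | $m=1$ |
|---|---|---|
| $a=0$ | 0.004 | 0.001 |
| $a=\tau_0$ | 0.001 | 0.050 |

*Case 4.* $\kappa\le a\le m$. Fix $m$. By (3.5), $A+Q$ is at most $H(a):=(L/e)\ln(m/a)+Q(a,m)$. We have $H(m)=0$, and for $a<m$,
$$-H'(a)=\frac L{ea}+\gamma\Phi(a),\qquad\Phi(a)=\int_{\max\{\kappa,\theta a\}}^m\sigma(\tau)\,d\tau+2\big(1-\sigma(a)m\big)_+ .$$

Suppose first that $a\ge\theta m$, so that $\sigma(a)m\le1$. Using $\int_a^m\sigma\le\sigma(a)(m-a)$, we get
$$\Phi(a)\le\int_{\theta a}^a\sigma(\tau)\,d\tau+2\big(1-\sigma(a)a\big)\le\theta\ln\frac1\theta+\frac13.$$
The last inequality is an equality for $a\le\theta$. For $a>\theta$ it holds because the middle expression equals $\theta\ln(1/a)+1/6+(1-a)$. It follows that $-H'(a)\le0.140+0.843<1$. Hence $H(a)\le m-a$ on $[\max\{\kappa,\theta m\},m]$.

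On the remaining interval $[\kappa,\theta m]$, if it is nonempty, the last term of $\Phi$ vanishes. So $-H'$ is nonincreasing there, and $H$ is convex. The bound at $a=\theta m$ has just been proved, and $H(\kappa)\le G_1(\kappa,m)\le m-\kappa$ by Case 2. The bound therefore holds on the whole interval. □

**Lemma 3.8** *If $0\le a\le m\le1$ are multiples of $1/N$, then*
$$\frac1N\sum_{\tau\in\Gamma,\ \tau\le m}g(\tau,a,m)\le(1+\varepsilon)(m-a).$$

*Proof* The sum is empty unless $m>\tau_0$. As a function of $\tau$, $g$ can jump only at the grid points $a$ and $\kappa$, and it is left-continuous there. So the left-hand side differs from the integral in Lemma 3.7 by at most $\frac1N\int|\partial g/\partial\tau|\,d\tau$. We bound this last integral on three ranges.

- The range $\tau>a$ has length at most $m-a$. On it, $|\partial g/\partial\tau|$ is at most $6/(e\tau_0)<13$ below $\kappa$, and at most $3\gamma\theta/\kappa^2<13$ above $\kappa$.
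- For $\tau\le\min\{a,\kappa\}$ we have $|\partial g/\partial\tau|\le(m-a)/\tau_0^2$. This range contributes at most $2(m-a)$.
- For $\kappa<\tau\le a$, the function $g$ is unimodal, with values between 0 and $\gamma\sigma(\kappa)(m-a)$. This range contributes at most $5(m-a)$.

The difference is thus at most $20(m-a)/N\le\varepsilon(m-a)$. □

We can now combine the three cost bounds.

**Theorem 3.1** *For the metric FLPSP with rational data and a monotone submodular penalty function given by a value oracle, Algorithm 2.1 is a deterministic polynomial-time combinatorial 1.566-approximation algorithm. More precisely, with $h(\emptyset)=0$ we have $\mathrm{cost}(SOL)\le1.566\,LP$, so the integrality gap of (2.1) is at most 1.566.*

*Proof* Lemmas 3.1 and 3.2 give feasibility and the running time. Every $a_j(t)$ and $m_j$ is a multiple of $1/N$. By Lemmas 3.6 and 3.8 and by (2.3),
$$\frac1N\sum_{\tau\in\Gamma}\sum_{j\in D_\tau}C_{j\tau}\le(1+\varepsilon)\sum_j\int_0^\infty\big(m_j-a_j(t)\big)\,dt\le(1+\varepsilon)C_0 .$$
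Since $|\Gamma|=(1-\tau_0)N$, inequality (3.2) and Lemmas 3.3–3.5 yield
$$
\begin{aligned}
\mathrm{cost}(SOL)&\le\frac1{(1-\tau_0)N}\sum_{\tau\in\Gamma}\mathrm{cost}(SOL_\tau)\\
&\le\frac{F_0+(1+\varepsilon)C_0+P_0}{1-\tau_0}\\
&\le\frac{(1+\varepsilon)(1+3\varepsilon)}{0.6386}\,LP\ \le\ 1.566\,LP.\qquad\square
\end{aligned}
$$

## 4 Concluding Remarks

Theorem 3.1 improves the combinatorial ratios 3 and 2.375 of [6, 16] and the LP-rounding ratio 2 of [17]. Its margin below $e/(e-1)$ is numerically small, but it shows that this constant is neither the approximation threshold of the metric FLPSP nor the integrality gap of (2.1). Two questions remain.

First, we do not reach the lower bound of 1.463 inherited from the UFLP, and we do not know whether it can be attained. One source of loss is that Proposition 2.1 gives no credit to a client with more than one unit of opening nearby. A rounding that gives such credit could allow Phase 3 to be used over a wider range of thresholds.

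Second, the algorithm tries only $O(\log n)$ thresholds, but the constant in $N$ is very large and has not been optimized. It would be useful to obtain a comparable ratio from a single dual ascent of the kind used in [6].

## References

1. Byrka, J., Aardal, K.: An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. SIAM J. Comput. **39**, 2212–2231 (2010)
2. Byrka, J., Guo, Y., Hu, Y.S., Li, S., Shin, Y., Vajanopath, P., Wan, C., Wang, Z.: Iterative randomized rounding for k-median in general and Euclidean metrics. arXiv:2610.31229 (2026)
3. Charikar, M., Khuller, S., Mount, D.M., Narasimhan, G.: Algorithms for facility location problems with outliers. In: Proceedings of SODA, pp. 642–651 (2001)
4. Chudak, F.A., Nagano, K.: Efficient solutions to relaxations of combinatorial problems with submodular penalties via the Lovász extension and non-smooth convex optimization. In: Proceedings of SODA, pp. 79–88 (2007)
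5. Chudak, F.A., Shmoys, D.B.: Improved approximation algorithms for the uncapacitated facility location problem. SIAM J. Comput. **33**, 1–25 (2003)
6. Du, D., Lu, R., Xu, D.: A primal-dual approximation algorithm for the facility location problem with submodular penalties. Algorithmica **63**, 191–200 (2012)
7. Fleischer, L., Iwata, S.: A push-relabel framework for submodular function minimization and applications to parametric optimization. Discrete Appl. Math. **131**, 311–322 (2003)
8. Garg, N., Könemann, J.: Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput. **37**, 630–652 (2007)
9. Geunes, J., Levi, R., Romeijn, H.E., Shmoys, D.B.: Approximation algorithms for supply chain planning and logistics problems with market choice. Math. Program. **130**, 85–106 (2011)
10. Guha, S., Khuller, S.: Greedy strikes back: improved facility location algorithms. J. Algorithms **31**, 228–248 (1999)
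11. Hajiaghayi, M., Mahdian, M., Mirrokni, V.: Metric facility location at the approximation threshold. arXiv:2611.35229 (2026)
12. Hayrapetyan, A., Swamy, C., Tardos, É.: Network design for information networks. In: Proceedings of SODA, pp. 933–942 (2005)
13. Jain, K., Mahdian, M., Markakis, E., Saberi, A., Vazirani, V.V.: Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. J. ACM **50**, 795–824 (2003)
14. Jain, K., Vazirani, V.V.: Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. J. ACM **48**, 274–296 (2001)
15. Li, S.: A 1.488 approximation algorithm for the uncapacitated facility location problem. Inf. Comput. **222**, 45–58 (2013)
16. Li, Y., Du, D., Xiu, N., Xu, D.: A combinatorial 2.375-approximation algorithm for the facility location problem with submodular penalties. Theor. Comput. Sci. **476**, 109–117 (2013)
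17. Li, Y., Du, D., Xiu, N., Xu, D.: Improved approximation algorithms for the facility location problems with linear/submodular penalties. Algorithmica **73**, 460–482 (2015)
18. OpenAI: The approximation threshold for metric k-median. Preprint, github.com/openai/math (2026)
19. Qiu, X., Kern, W.: On the factor revealing LP approach for facility location with penalties. arXiv:1602.00192 (2016)
20. Shmoys, D.B., Tardos, É., Aardal, K.: Approximation algorithms for facility location problems. In: Proceedings of STOC, pp. 265–274 (1997)
21. Young, N.E.: K-medians, facility location, and the Chernoff–Wald bound. In: Proceedings of SODA, pp. 86–95 (2000)
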